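# STEERED GHOSTS: THE DIMENSION COMPLEXITY OF VALUE-GAP ORACLES FOR OPTIMISTIC BILEVEL LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradients are attractive because the number of training runs they require should not grow with the number $m$ of outer variables. When the lower level is nonsmooth or flat, an available substitute is the *ghost hypergradient*, the gradient of a value gap that approximates the optimistic objective $\Phi$ only in value. We determine the dimension complexity of this oracle. Suppose $\Phi$ is Lipschitz and the training loss satisfies an error bound with exponent $\theta$. At fixed accuracy, finding a Goldstein-stationary point of $\Phi$ takes $\widetilde\Theta(m^{1-\theta})$ calls for Lipschitz losses. If the outer gradient of the training loss is Lipschitz in the model parameters, it takes $\widetilde\Theta(m^{(1-2\theta)/(1-\theta)})$ calls for $\theta<1/2$, and a dimension-free number for $\theta\ge1/2$. Quadratic growth is therefore the exact boundary of dimension-free optimization in the second class. The upper bounds come from a random walk that steers the query point so that the gradient errors of a uniformly accurate surrogate cancel. The lower bounds hold for all randomized algorithms, even with a convex scalar lower level, a linear optimistic objective, and exact solves at every tilt.

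## 1 Introduction

Validation-driven learning often has many outer variables, such as one weight per training example. Estimating a hypergradient by finite differences then takes one training run per variable. Gradient-based bilevel methods are designed to remove this factor, and they do so when the lower problem is smooth and strongly convex.

Anonymous (2027) proposed an oracle for problems without that structure. It compares the training value with a validation-tilted value:

$$
G(\lambda)=\min_{w\in\mathcal W}\mathcal L_{\rm tr}(w,\lambda),\qquad
V_\tau(\lambda)=\min_{w\in\mathcal W}\{\mathcal L_{\rm tr}+\tau\mathcal L_{\rm val}\}(w,\lambda),\qquad
\Delta_\tau=\frac{V_\tau-G}{\tau}. \tag{1}
$$

Two solves at a shared random outer point give the ghost hypergradient $\nabla\Delta_\tau$. Under an error bound with exponent $\theta$, the gap $\Delta_\tau$ lies within $O(\tau^{\theta/(1-\theta)})$ of the optimistic objective $\Phi$. That paper proves stationarity only for $\Delta_\tau$, because close functions can have unrelated gradients.

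We ask how many ghost calls are needed to reach stationarity for $\Phi$ itself. There are two standard approaches. One can ignore the gradients and run a zeroth-order method, at a cost linear in $m$. One can also average ghost hypergradients over a random perturbation. This requires a value error of order $m^{-1/2}$, hence a small tilt and a large variance. For Lipschitz losses with quadratic growth, both approaches give bounds linear in $m$.

The correct answer in that case is $\sqrt m$, up to logarithms. To achieve it, we let the perturbation depend on the errors made so far. The query point drifts in the direction of the accumulated gradient error. If new errors kept pointing in that direction, $\Delta_\tau-\Phi$ would keep increasing along the drift. Since this function is uniformly small, the errors must cancel. The accumulated error is an unknown vector in $\mathbb R^m$, but two function values suffice to take one random step that drifts along it.

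**Contributions.** First, we construct a readout that corrects the gradients of any uniformly accurate Lipschitz surrogate (Theorem 1). Second, we use it to reach stationarity for $\Phi$ with a number of solves sublinear in $m$, for every $\theta>0$ (Theorem 2). This requires no convexity, uniqueness, smoothness, or definability. Third, we prove a lower bound with the same exponent of $m$ in every class considered (Theorem 3).

## 2 Related work

**Value-gap oracles.** Differences of tilted and untilted gradients underlie first-order penalty methods (Shen & Chen, 2023; Kwon et al., 2024). Anonymous (2027) develops their nonsmooth version and proves the bias bound used here. Closest to our target, Yang et al. (2026) show that the unperturbed iteration can converge to a nonstationary point, and that a shared random perturbation restores Clarke stationarity for locally Lipschitz $\Phi$. Their iteration bounds rest on a second-moment estimate that uses definability of the given instance. We study the worst case over all instances with given Lipschitz and error-bound constants. They also show that the directions stay bounded under a residual error bound. Our dimension-free regime is of that kind; the new results concern the other regimes.

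**Nonsmooth hyper-objectives.** With true gradients, Goldstein stationarity (Goldstein, 1977) has dimension-free complexity (Zhang et al., 2020; Cutkosky et al., 2023). With values alone, $O(m\delta^{-1}\varepsilon^{-3})$ queries suffice (Kornowski & Shamir, 2024). Several bilevel methods use zeroth-order outer steps and inherit at least a linear factor in $m$ (Chen et al., 2023; Chen et al., 2025; Masiha et al., 2025). Others obtain accurate hypergradients from strong convexity or manifold structure (Kornowski et al., 2024; Masiha et al., 2026).

**Surrogates and tools.** Jin et al. (2018) determine how large a uniform value error can be before polynomially many queries stop sufficing. Guided evolutionary strategies combine values with surrogate gradients that correlate with the true gradient (Maheswaranathan et al., 2019). We assume no such correlation.

Our proofs combine several known devices. The biased sign choice is the construction behind skew-normal laws and the Barker proposal (Azzalini, 1985; Livingstone & Zanella, 2022). Responding to the accumulated error follows Blackwell (1956). The transport identity is a discrete form of the Itô calculation for drifted Brownian motion (see Lehec, 2013). The outer loop adapts Cutkosky et al. (2023), and the lower bound uses a description-length argument of the kind used by Dwork et al. (2015).

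## 3 Problem and Value-Gap Oracle

Let $\Lambda\subseteq\mathbb R^m$ be closed and convex, with a given point $\lambda^0\in\Lambda$. Let $\mathcal W$ be a compact subset of a Euclidean space, and let both losses be continuous on $\mathcal W\times\mathbb R^m$. Write $\mathbb B$ for the closed unit ball and $\Pi$ for Euclidean projection. Set

$$
S(\lambda)=\arg\min_{w\in\mathcal W}\mathcal L_{\rm tr}(w,\lambda),\qquad
\Phi(\lambda)=\min_{w\in S(\lambda)}\mathcal L_{\rm val}(w,\lambda).
$$

**Assumption 1** (Problem class). Fix $\theta\in(0,1)$, $\nu\in[0,1]$, and $L\ge1$. For all $w,w'\in\mathcal W$ and $\lambda\in\mathbb R^m$:

- (a) $\mathcal L_{\rm val}$ and $\mathcal L_{\rm tr}(w,\cdot)$ are $L$-Lipschitz;
- (b) $\operatorname{dist}(w,S(\lambda))\le L\big(\mathcal L_{\rm tr}(w,\lambda)-G(\lambda)\big)^\theta$;
- (c) $\mathcal L_{\rm tr}(w,\cdot)-\mathcal L_{\rm tr}(w',\cdot)$ is $L\|w-w'\|^\nu$-Lipschitz;
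- (d) $\Phi$ is $L$-Lipschitz, and $\Phi(\lambda^0)-\inf_\Lambda\Phi\le L$.

For $\nu=0$, part (c) follows from (a) after doubling $L$. For $\nu=1$, it holds when $\nabla_\lambda\mathcal L_{\rm tr}$ is $L$-Lipschitz in $w$. Part (d) is the usual assumption for Goldstein stationarity. Data defined only near $\Lambda$ can be extended by projecting onto a closed convex neighborhood.

**Definition 1** (Stationarity). Let $\partial_\delta\Phi(\lambda)$ be the convex hull of the Clarke subdifferentials of $\Phi$ over $\lambda+\delta\mathbb B$. For $\lambda\in\Lambda$, define

$$
\mathcal G_\delta(\lambda)=\min_{v\in\partial_\delta\Phi(\lambda)}\ \max_{u\in\mathbb B,\ \lambda+\delta u\in\Lambda}\langle-v,u\rangle .
$$

For $\Lambda=\mathbb R^m$, this is the Goldstein measure $\operatorname{dist}(0,\partial_\delta\Phi(\lambda))$.

**Oracle convention.** A *ghost call* at $(\lambda,\tau)$ returns $\Delta_\tau(\lambda)$ and a vector that equals $\nabla\Delta_\tau(\lambda)$ for almost every $\lambda$. It represents two global lower-level solves. Differences of conservative value adjoints have the required property (Bolte & Pauwels, 2021, Thm. 1).

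### 3.1 Bias and slope of the value gap

The exponents in our results are

$$
\alpha=\frac{\theta}{1-\theta},\qquad
\gamma=\Big(\frac1\theta-1-\nu\Big)_+,\qquad
\kappa=\frac{\gamma}{1+\gamma}=\Big(1-\frac{\theta}{1-\nu\theta}\Big)_+ . \tag{2}
$$

Constants $C$ depend at most on $(\theta,\nu,L)$ and may change between occurrences.

**Proposition 1** (Bias–slope tradeoff). *Under Assumption 1, for $\tau\in(0,1]$,*

$$
0\le\Phi-\Delta_\tau\le C\tau^\alpha,\qquad \operatorname{Lip}(\Delta_\tau)\le C\tau^{-\alpha\gamma}.
$$

The first bound is Corollary 1 of Anonymous (2027). Appendix A.2 proves both. Thus, for each $b\in(0,1]$, the oracle supplies a surrogate with uniform error $b$ and Lipschitz constant $Cb^{-\gamma}$.

## 4 Steered Readout and Algorithm

### 4.1 Steering the shared point

This subsection uses no bilevel structure. Let $\Phi$ be $1$-Lipschitz and let $\Delta$ be $\Gamma$-Lipschitz, with $\Gamma\ge1$ and $|\Phi-\Delta|\le b$ for some $b\in(0,1]$. Put

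$$
\bar\delta=\frac\delta3,\qquad
\ell=2\sqrt{\log\frac{6\Gamma}{b}},\qquad
\zeta=\frac{b}{2\Gamma},\qquad
h=\frac{\zeta b}{3m^2}. \tag{3}
$$

The readout uses gradients of $\Delta$ and values of a function $\widetilde\Phi$ with $|\widetilde\Phi-\Phi|\le\zeta h/3$. In the bilevel application, $\Delta$ and $\widetilde\Phi$ are value gaps at two different tilts. Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$, and all draws are fresh.

> **Algorithm 1** STEER$(x,u)$
>
> **Input:** center $x$, direction $u\in\mathbb B$, length $n$, scale $\sigma$ with $\sigma\sqrt n\le1$.
>
> Set $\eta=\sigma/\sqrt n$ and $X_0=A_0=0$. For $j=0,\dots,n-1$:
>
> 1. Draw $t\sim\mathrm{Unif}[0,1]$ and $z\sim N(0,I)$. Set $Y_j=x+t\bar\delta u+X_j+\eta\sqrt{n-j}\,z$.
> 2. Set $A_{j+1}=\Pi_{n\mathbb B}\big(A_j+\nabla\Delta(Y_j)\big)$.
> 3. Draw $q\sim N(0,I)$. If $j=0$, set $D=0$. Otherwise draw $\xi\sim\mathrm{Unif}(\mathbb B)$ and $i\sim\mathrm{Unif}\{0,\dots,j-1\}$, and set
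> $$D=\frac{\widetilde\Phi(Y_i+b\xi+hq)-\widetilde\Phi(Y_i+b\xi-hq)}{2h}.$$
> 4. Set $Z=(\langle A_j,q\rangle-jD)/(2n\ell)$.
> 5. Set $X_{j+1}=X_j+\eta q$ with probability $(1+\operatorname{clip}Z)/2$, and $X_{j+1}=X_j-\eta q$ otherwise.
>
> **Return** $d=A_n/n$.

The numerator of $Z$ estimates the inner product of $q$ with the accumulated gradient error. Step 5 turns this one number into a drift along the error vector. Each iteration costs at most three ghost calls.

### 4.2 Outer update

The outer loop learns a descent direction by online gradient descent and then takes a step of length at most $\bar\delta$.

> **Algorithm 2** STEERED GHOST
>
> **Input:** $\lambda^0,\delta,\varepsilon$, and a readout READ whose second moment is at most $B^2$.
>
> Set $T=\lceil1/(\delta\varepsilon)\rceil$ and $R=\lceil B^2/\varepsilon^2\rceil$. For $t=0,\dots,T-1$:
>
> 1. Set $U=\{u\in\mathbb B:\lambda^t+\bar\delta u\in\Lambda\}$ and $u_1=0$.
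> 2. For $k=1,\dots,R$, set $d_k=\mathrm{READ}(\lambda^t,u_k)$ and $u_{k+1}=\Pi_U\big(u_k-d_k/(B\sqrt R)\big)$.
> 3. Set $\lambda^{t+1}=\lambda^t+\bar\delta u_k$, with $k$ uniform on $\{1,\dots,R\}$.
>
> **Return** $\hat\lambda=\lambda^t$, with $t$ uniform on $\{0,\dots,T-1\}$.

We take READ to be STEER. When $m$ is small relative to the accuracy parameters, we use an ordinary two-point estimator instead.

## 5 Main Theory

We state the readout guarantee, its consequence for the optimistic objective, and the matching lower bound. Let $\bar\Phi(y)=\mathbb E\,\Phi(y+b\xi)$, with $\xi$ uniform on $\mathbb B$.

**Theorem 1** (Steered errors cancel). *In the setting of Section 4.1, the output of Algorithm 1 satisfies*

$$
\mathbb E\Big\|d-\frac1n\sum_{j<n}\nabla\bar\Phi(Y_j)\Big\|^2
\le\frac{4\Gamma^2}{n}+\frac{20\,\ell\,b}{\sigma\sqrt n}. \tag{4}
$$

With independent Gaussian perturbations of scale $\sigma$, the bias can be of order $b/\sigma$ however many samples are averaged. In (4), the corresponding term decreases with $n$. We can therefore use a surrogate whose error is much larger than the perturbation scale $\sigma\approx\delta/\sqrt m$, and whose slope is correspondingly smaller.

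**Theorem 2** (Stationarity for the optimistic objective). *Let Assumption 1 hold and let $\delta,\varepsilon\in(0,1/4]$. With the parameters of Appendix A.5, Algorithm 2 returns $\hat\lambda\in\Lambda$ with $\mathbb E\,\mathcal G_\delta(\hat\lambda)\le\varepsilon$ using at most*

$$
C\,m^{\kappa}\,\delta^{-1-2\kappa}\,\varepsilon^{-5-2\kappa}\log\frac{m}{\delta\varepsilon} \tag{5}
$$

*ghost calls. All tilts are at least $(\delta\varepsilon/m)^C$. If $\kappa=0$, the logarithm can be omitted.*

At fixed accuracy, (4) requires about $\Gamma^2+mb^2$ calls. Minimizing this expression with $\Gamma\approx b^{-\gamma}$ gives $m^\kappa$. The next theorem shows that no algorithm has a smaller exponent. The *germ* of a function at a point is its restriction to arbitrarily small neighborhoods of that point.

**Theorem 3** (Matching lower bound). *Suppose $\kappa>0$. There are $L$ and $m_0$, depending only on $(\theta,\nu)$, such that the following holds for $m\ge m_0$. For every randomized algorithm making fewer than $(m/\log m)^\kappa$ calls, there is an instance of Assumption 1 on which*

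$$
\mathbb E\,\mathcal G_\delta(\hat\lambda)>\tfrac14\qquad\text{for all }\delta\in(0,\tfrac14].
$$

*In this instance $\Lambda=\frac12\mathbb B$, $\mathcal W=[-4,4]$, and $\mathcal L_{\rm val}=w$. The training loss is strictly convex and $C^1$ in $w$, and $\Phi$ is linear on $\mathbb B$. Moreover:*

1. *The bound holds even if one call at $\lambda$ returns the function $\mathcal L_{\rm tr}(\cdot,\lambda)$, the germs of $G$ and of every $V_\tau$ at $\lambda$, and the germ of $\mathcal L_{\rm tr}$ at every $(w,\lambda)$ with $w\notin S(\lambda)$.*
2. *For ghost calls with tilts at least any prescribed $\tau_0>0$, the instance can be chosen definable in an o-minimal structure, with the same $L$ and $m_0$.*

The stronger oracle in part 1 also covers unrolling and implicit differentiation at approximate lower solutions. Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

**Corollary 1** (Dimension complexity). *Fix $\theta,\nu$, accuracies $\delta,\varepsilon\le1/4$, and a sufficiently large $L$. The minimax number of ghost calls is $\widetilde\Theta(m^\kappa)$. It is bounded independently of $m$ if and only if $\theta\ge1/(1+\nu)$.*

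## 6 Representative Regimes

Table 1 compares the dependence on $m$ at fixed accuracy. The "independent readouts" column is the standard smoothing bound, which takes $b\approx m^{-1/2}$ and pays the second moment $\Gamma^2\approx m^\gamma$.

*Table 1: Number of calls, omitting logarithms.*

| Coupling | Lower-level growth | Values only | Independent readouts | Optimal |
|---|---|---|---|---|
| $\nu=0$ | order $3/2$ ($\theta=2/3$) | $m$ | $m^{1/2}$ | $m^{1/3}$ |
| $\nu=0$ | quadratic ($\theta=1/2$) | $m$ | $m$ | $m^{1/2}$ |
| $\nu=1$ | quadratic ($\theta=1/2$) | $m$ | $1$ | $1$ |
| $\nu=1$ | cubic ($\theta=1/3$) | $m$ | $m$ | $m^{1/2}$ |
| $\nu=1$ | quartic ($\theta=1/4$) | $m$ | $m^2$ | $m^{2/3}$ |

Sample reweighting with sigmoid weights and Lipschitz per-example losses satisfies Assumption 1(c) with $\nu=1$. The regularizer and the constraint set do not affect this condition. When the other parts of Assumption 1 hold, the $\nu=1$ upper bounds therefore apply to nonconvex and nonsmooth models.

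## 7 Conclusion and Limitations

Under an error bound, ghost hypergradients always improve the dimension dependence of zeroth-order methods by a power of $m$. They remove it entirely only when $\theta\ge1/(1+\nu)$. Steering the shared query point attains the optimal exponent in all of these classes.

The bounds match in $m$ up to logarithms, but we do not claim optimal powers of $\delta$ and $\varepsilon$. We count exact global solves rather than the work inside them, and we assume that $\Phi$ is Lipschitz. The hard instances are only Lipschitz in $\lambda$, so the optimal exponent under an additional bound on outer curvature remains open. We report no experiments.

## A Supplementary Proofs for the Upper Bound

### A.1 Standard facts

We use three facts from Boucheron et al. (2013) and Vershynin (2018).

- **(F1)** If $q$ is standard Gaussian and $f$ is $M$-Lipschitz, then $\operatorname{Var}f(q)\le M^2$ and $\mathbb P(f(q)-\mathbb Ef(q)>t)\le e^{-t^2/(2M^2)}$.
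- **(F2)** An $m\times n$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** For $N$ i.i.d. points in $\mathbb R^m$, the expected supremum over halfspaces of the difference between empirical and true mass is at most $C\sqrt{m/N}$.

### A.2 Proof of the bias–slope tradeoff

*Proof of Proposition 1.* Let $w_\tau$ be a tilted minimizer at $\lambda$. Put $g=\mathcal L_{\rm tr}(w_\tau,\lambda)-G(\lambda)$ and $r=\operatorname{dist}(w_\tau,S(\lambda))$. Comparing $w_\tau$ with a nearest point of $S(\lambda)$ gives $g\le\tau Lr\le\tau L^2g^\theta$. Hence

$$
g\le C\tau^{1/(1-\theta)},\qquad r\le C\tau^\alpha .
$$

Testing the tilted problem at an optimistic response gives $\Delta_\tau\le\Phi$. Also $\Delta_\tau(\lambda)\ge\mathcal L_{\rm val}(w_\tau,\lambda)\ge\Phi(\lambda)-Lr$. This proves the first bound.

Now let $\|\lambda'-\lambda\|\le\tau^{1/(1-\theta)}$. Since $G$ is $L$-Lipschitz, the training gap of $w_\tau$ at $\lambda'$ is at most $C\tau^{1/(1-\theta)}$. So some $w'\in S(\lambda')$ satisfies $\|w'-w_\tau\|\le C\tau^\alpha$. Test $V_\tau(\lambda')$ at $w_\tau$ and $G(\lambda)$ at $w'$. Parts (a) and (c) of Assumption 1 give

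$$
\Delta_\tau(\lambda')-\Delta_\tau(\lambda)
\le\Big(L+\frac{L\|w_\tau-w'\|^\nu}{\tau}\Big)\|\lambda'-\lambda\|
\le C(1+\tau^{\nu\alpha-1})\|\lambda'-\lambda\|.
$$

Exchange the two points and subdivide longer segments. The claim follows from $(1-\nu\alpha)_+=\alpha\gamma$. ∎

### A.3 Proof of the cancellation theorem

Let $\mathcal F_j$ contain all randomness before iteration $j$ of Algorithm 1. Define

$$
E_j=A_j-\sum_{i<j}\nabla\bar\Phi(Y_i),\qquad e_j=\nabla\Delta(Y_j)-\nabla\bar\Phi(Y_j).
$$

Both $X_j$ and $E_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the point $Y_j$ has a density, so the oracle returns $\nabla\Delta(Y_j)$ almost surely.

**Lemma 1** (Transport identity). *Let $F$ be Lipschitz and put $F_j(X)=\mathbb E\,F(X+\eta\sqrt{n-j}\,z)$, with $z\sim N(0,I)$. For $j<n$,*

$$
\Big|\mathbb E[F_{j+1}(X_{j+1})\mid\mathcal F_j]-F_j(X_j)-\frac{\eta}{2n\ell}\langle\nabla F_j(X_j),E_j\rangle\Big|
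\le\eta\,\zeta\operatorname{Lip}(F). \tag{6}
$$

*Proof.* Condition on $\mathcal F_j$, and let $\omega(q)=\mathbb E[\operatorname{clip}Z\mid q]$. This function is odd, because $Z$ is odd in $q$. If $\varphi$ is the standard Gaussian density, the increment $(X_{j+1}-X_j)/\eta$ has density

$$
\varphi(q)\frac{1+\omega(q)}2+\varphi(-q)\frac{1-\omega(-q)}2=\varphi(q)(1+\omega(q)).
$$

We claim that

$$
\omega(q)=\frac{\langle E_j,q\rangle}{2n\ell}+\operatorname{err}(q),\qquad\|\operatorname{err}\|_{L^2(\varphi)}\le\zeta. \tag{7}
$$

There are three sources of error.

*Values.* Replacing $\widetilde\Phi$ by $\Phi$ changes $\operatorname{clip}Z$ by at most $\zeta/3$. Make this replacement.

*Clipping.* For fixed $(i,\xi)$, the variable $Z$ is now an odd $(1/\ell)$-Lipschitz function of $q$. By (F1) and $\ell\ge2$,

$$
\mathbb E(Z-\operatorname{clip}Z)^2\le\int_1^\infty4t\,e^{-\ell^2t^2/2}\,dt\le e^{-\ell^2/2}=(\zeta/3)^2 .
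$$

Jensen's inequality preserves this bound after averaging over $(i,\xi)$.

*Finite differences.* Averaging $D$ over $\xi$ gives the central difference of $\bar\Phi$ at $Y_i$. The formula $\nabla\bar\Phi(y)=(m/b)\,\mathbb E[\Phi(y+bs)s]$, with $s$ uniform on the unit sphere, shows that $\nabla\bar\Phi$ is $(m/b)$-Lipschitz. The central difference is therefore within $mh\|q\|^2/(2b)$ of $\langle\nabla\bar\Phi(Y_i),q\rangle$. This error has $L^2$ norm at most $m^2h/b=\zeta/3$. Averaging over $i$ proves (7).

Now integrate $F_{j+1}(X_j+\eta q)$ against $\varphi(1+\omega)$. The constant term gives $F_j(X_j)$. Gaussian integration by parts gives

$$
\mathbb E[F_{j+1}(X_j+\eta q)\,q]=\eta\nabla F_j(X_j),
$$

which accounts for the linear term of (7). Finally, $\operatorname{err}$ is odd, so its contribution is a covariance. By Cauchy–Schwarz and (F1), it is at most $\eta\zeta\operatorname{Lip}(F)$ in absolute value. ∎

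*Proof of Theorem 1.* Apply Lemma 1 to

$$
F(X)=\int_0^1(\Delta-\bar\Phi)(x+t\bar\delta u+X)\,dt .
$$

Here $|F|\le2b$, $\operatorname{Lip}(F)\le2\Gamma$, and $\nabla F_j(X_j)=\mathbb E[e_j\mid\mathcal F_j]$. Since $n\eta=\sigma\sqrt n\le1$, the remainders in (6) sum to at most $b$. Telescoping gives, for every $k\le n$,

$$
\sum_{j<k}\mathbb E\langle e_j,E_j\rangle\le\frac{2n\ell}{\eta}(4b+b).
$$

The sum $\sum_{i\le j}\nabla\bar\Phi(Y_i)$ lies in $n\mathbb B$. The projection in step 2 therefore gives $\|E_{j+1}\|\le\|E_j+e_j\|$. Squaring, using $\|e_j\|\le2\Gamma$, and summing, we obtain

$$
\frac{\mathbb E\|E_k\|^2}{n^2}\le\frac{4\Gamma^2}{n}+\frac{20\ell b}{\sigma\sqrt n}\qquad(k\le n). \tag{8}
$$

The case $k=n$ is (4). ∎

### A.4 From readouts to stationarity

In this subsection $\Phi$ is $1$-Lipschitz, $\Phi(\lambda^0)-\inf_\Lambda\Phi\le1$, and $\delta,\varepsilon\le1/4$. Call a readout *$B$-admissible* if there is a fixed function $\Psi$ with $|\Psi-\Phi|\le\delta$ such that, for every input $(x,u)$, its output $d$ satisfies

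$$
\mathbb E\|d\|^2\le B^2,\qquad
\operatorname{dist}(\mathbb Ed,\partial_\delta\Phi(x))\le C\varepsilon,\qquad
\Big|\mathbb E\langle d,u\rangle-\frac{\Psi(x+\bar\delta u)-\Psi(x)}{\bar\delta}\Big|\le C\varepsilon. \tag{9}
$$

**Lemma 2** (Outer loop). *With a $B$-admissible readout, Algorithm 2 satisfies $\mathbb E\,\mathcal G_\delta(\hat\lambda)\le C\varepsilon$.*

*Proof.* Fix an outer iteration and put $\bar d=R^{-1}\sum_kd_k$. Expanding $\|u_{k+1}-u\|^2$ and summing gives, for all $u\in U$,

$$
\frac1R\sum_k\langle d_k,u_k-u\rangle\le\frac{B}{2\sqrt R}+\frac{\sum_k\|d_k\|^2}{2BR^{3/2}}.
$$

The right side has expectation at most $\varepsilon$. By the third condition in (9),

$$
\mathbb E\max_{u\in U}\langle-\bar d,u\rangle\le C\varepsilon+\frac{\mathbb E[\Psi(\lambda^t)-\Psi(\lambda^{t+1})]}{\bar\delta}.
$$

The difference between $\bar d$ and the average of the conditional means of the $d_k$ has $L^2$ norm at most $B/\sqrt R\le\varepsilon$. Convexity and the second condition in (9) then give $\mathbb E\operatorname{dist}(\bar d,\partial_\delta\Phi(\lambda^t))\le C\varepsilon$. Every direction allowed in Definition 1 belongs to $U$, so

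$$
\mathcal G_\delta(\lambda^t)\le\max_{u\in U}\langle-\bar d,u\rangle+\operatorname{dist}(\bar d,\partial_\delta\Phi(\lambda^t)).
$$

Average over $t$. The telescoping term is at most $(1+2\delta)/(\bar\delta T)\le6\varepsilon$. ∎

**Lemma 3** (The steered readout is admissible). *Suppose $\ell b\le\delta\varepsilon^2$. Algorithm 1 is $1$-admissible with*

$$
n=\Big\lceil\frac{\Gamma^2}{\varepsilon^2}+(m+\ell^2)\Big(\frac{\ell b}{\delta\varepsilon^2}\Big)^2\Big\rceil,\qquad
\sigma=\frac{\bar\delta}{2(\sqrt m+\sqrt n+\ell)}. \tag{10}
$$

*Proof.* The projection ensures $\|d\|\le1$. Substituting (10) into (8) gives, for all $k\le n$,

$$
\frac{\mathbb E\|E_k\|^2}{n^2}\le4\varepsilon^2+\frac{120\,\ell b}{\delta}\Big(1+\frac{\sqrt m+\ell}{\sqrt n}\Big)\le(18\varepsilon)^2. \tag{11}
$$

Let $Q$ be the matrix whose columns are the $n$ draws of $q$. Whatever signs are chosen, $\|X_j\|\le\eta\sqrt n\,\|Q\|=\sigma\|Q\|$. By (F1) and (F2), each $Y_j$ lies in $x+2\bar\delta\mathbb B$ except with probability $2e^{-\ell^2/2}\le\varepsilon$. When it does, $\nabla\bar\Phi(Y_j)\in\partial_\delta\Phi(x)$, because $b\le\bar\delta$. Otherwise this gradient is within distance $2$ of that set. Together with (11), this proves the second condition in (9).

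Set $\Psi(y)=\mathbb E\,\bar\Phi(y+\sigma z)$, so that $|\Psi-\Phi|\le b+\sigma\sqrt m\le\delta$. Let $W_j=X_j+\eta\sqrt{n-j}\,z$ be the perturbation in step 1. For a fixed $y$, apply Lemma 1 to $F=\bar\Phi(y+\cdot)$ and use (11) and $\zeta\le\varepsilon$:

$$
|\mathbb E\,\bar\Phi(y+W_j)-\Psi(y)|\le n\eta\Big(\frac{9\varepsilon}{\ell}+\zeta\Big)\le C\bar\delta\varepsilon .
$$

The draw $t$ in step 1 is independent of $W_j$. Integrating over it gives

$$
\bar\delta\,\mathbb E\langle\nabla\bar\Phi(Y_j),u\rangle=\mathbb E\big[\bar\Phi(x+\bar\delta u+W_j)-\bar\Phi(x+W_j)\big].
$$

These two displays and (11) prove the third condition. ∎

**Lemma 4** (Two-point readout). *Let $\sigma=\bar\delta\varepsilon/\sqrt m$. Two evaluations of $\Phi$, each accurate to $\sigma\varepsilon/\sqrt m$, give a $C\sqrt m$-admissible readout.*

*Proof.* Draw $t\sim\mathrm{Unif}[0,1]$ and $q\sim N(0,I)$, and put $y=x+t\bar\delta u$. With exact values, use the standard estimator

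$$
d=\frac{\Phi(y+\sigma q)-\Phi(y-\sigma q)}{2\sigma}\,q .
$$

The scalar factor is odd and $1$-Lipschitz in $q$. So (F1) and Cauchy–Schwarz give $\mathbb E\|d\|^2\le Cm$. For $\Psi=\mathbb E\,\Phi(\cdot+\sigma q)$, we have $\mathbb Ed=\mathbb E\nabla\Psi(y)=\mathbb E\nabla\Phi(y+\sigma q)$. Since $\mathbb P(\sigma\|q\|>\bar\delta)\le\varepsilon^2$, all of (9) follows. The value errors change $d$ by at most $\varepsilon$ in $L^2$. ∎

### A.5 Proof of the stationarity theorem

*Proof of Theorem 2.* Divide $\Phi$ and all value gaps by $L$. It suffices to reach accuracy $C\varepsilon$, since we can then rescale $\varepsilon$ by a constant. Set

$$
b=\Big(\frac{\delta\varepsilon}{\sqrt m}\Big)^{1/(1+\gamma)},\qquad
M=b^{-2\gamma}=\frac{mb^2}{\delta^2\varepsilon^2}=\Big(\frac{m}{\delta^2\varepsilon^2}\Big)^\kappa .
$$

Proposition 1 supplies a surrogate $\Delta$ with error at most $b$ and $\Gamma=Cb^{-\gamma}$. Thus $\Gamma^2\le CM$ and $\ell^2\le C\log(m/(\delta\varepsilon))$. A second tilt supplies values of $\Phi$ to the accuracy required in Section 4.1 or Lemma 4. Both tilts are at least a fixed power of $\delta\varepsilon/m$.

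If $\ell b\le\delta\varepsilon^2$, use Lemma 3. Then $n\le C\ell^2M/\varepsilon^2$, and Algorithm 2 makes at most $3nRT\le C\ell^2M\delta^{-1}\varepsilon^{-5}$ calls.

If $\ell b>\delta\varepsilon^2$, then $m<\ell^2M/\varepsilon^2$. Using Lemma 4 costs $Cm\delta^{-1}\varepsilon^{-3}$ calls, which satisfies the same bound. In both cases Lemma 2 gives the required accuracy.

If $\kappa=0$, then $\Gamma$ does not depend on $b$. Take $b$ instead to be a sufficiently high fixed power of $\delta\varepsilon/m$. Lemma 3 then applies with $n\le C/\varepsilon^2$. ∎

## B Supplementary Proofs for the Lower Bound

We hide a random linear function $\langle a,\cdot\rangle$ behind a sequence of approximants. Each accurate approximant is a median of noisy linear functions, so its gradient reveals only one noisy copy of $a$. The coarsest approximant must have bounded slope. We design it so that its gradient depends only on copies already revealed. The training loss uses a different approximant at each distance from its minimizer.

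Throughout, $p=1/\theta$, so that $\gamma=p-1-\nu>0$. Constants depend only on $(\theta,\nu)$, and $o(1)$ refers to $m\to\infty$.

### B.1 Approximants of a hidden linear function

Put $K=\lceil(m/\log m)^\kappa\rceil$ and $\beta=1+2/\gamma$. Define

$$
r_j=m^{-2^j\beta}\quad(j\ge1),\qquad
\Gamma_1=100\sqrt K,\qquad
\Gamma_j=r_{j-1}^{-\gamma/2}\quad(j\ge2).
$$

Then $\Gamma_2\ge m^2$, and $\Gamma_{j+1}=\Gamma_j^2$ for $j\ge2$. Let $t_j=r_j/(m\Gamma_j)$, and let $N_j$ be the least odd integer at least $t_j^{-4}$. Thus $\log N_j\le C2^j\log m$.

Abbreviate $\Gamma=\Gamma_1$ and $N=N_1$. For a small constant $c_0\in(0,1/4]$, chosen in Lemma 6, set

$$
\rho=100\,\Gamma\sqrt{\frac{\log N}{m}},\qquad r_0=\frac{\rho}{c_0},\qquad r_{-1}=7 .
$$

We have $\rho\asymp(\log m/m)^{(1-\kappa)/2}=o(1)$. Since $\gamma(1-\kappa)=\kappa$,

$$
\Gamma\rho^\gamma\le C. \tag{12}
$$

For large $m$, also $r_j\le r_{j-1}/2$ for every $j\ge0$.

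Draw $a$ and all $e_{jk}$, for $j\ge1$ and $k\le N_j$, independently from $N(0,I/m)$. Call $v_{jk}=a+\Gamma_je_{jk}$ a *level-$j$ copy*, and define

$$
P_j(x)=\operatorname*{median}_{k\le N_j}\Big(\langle v_{jk},x\rangle+\frac{k}{N_j^2}\Big)\qquad(j\ge1).
$$

At level 1 we write $v_k$ and $e_k$. Let $\operatorname{soft}(s)=\operatorname{sign}(s)(|s|-\rho)_+$. Define $H(x)$ as the unique zero of

$$
\psi_x(s)=\Gamma^2s-\sum_{k\le N}\operatorname{soft}(\langle v_k,x\rangle-s). \tag{13}
$$

This function increases with slope at least $\Gamma^2$. Let $P_0(x)$ be the projection of $H(x)$ onto $[\langle a,x\rangle-\rho,\langle a,x\rangle+\rho]$.

**Lemma 5** (Accuracy and slope). *With probability $1-o(1)$:*

1. $0.9\le\|a\|\le2$;
2. $\|\sum_{k\in J}e_k\|\le\sqrt{|J|}+2|J|\sqrt{\log N/m}$ *for every* $J\subseteq\{1,\dots,N\}$;
3. $|P_j(x)-\langle a,x\rangle|\le c_0r_j$ *for all $x\in\mathbb B$ and $j\ge0$;*
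4. $\sum_{j\ge0}r_{j-1}^\gamma\operatorname{Lip}(P_j)\le C$.

*Proof.* Part 1 is Gaussian norm concentration. By (F1), part 2 fails for a given set of size $s$ with probability at most $N^{-2s}$, and there are at most $N^s$ such sets.

Part 3 holds for $j=0$ by construction. For $j\ge1$, suppose $|\operatorname{median}_k\langle e_{jk},x\rangle|>t_j$ at some $x\in\mathbb B$. After normalizing $x$ and possibly changing its sign, the halfspace $\{e:\langle e,x\rangle>t_j\}$ has empirical mass at least $1/2$. Its Gaussian mass is at most $1/2-t_j\sqrt m/5$. By (F3) and Markov's inequality, this event has probability at most $C/(t_j\sqrt{N_j})\le Ct_j$. These probabilities sum to $o(1)$. Outside these events, the error of $P_j$ is at most $\Gamma_jt_j+1/N_j\le2r_j/m\le c_0r_j$.

For part 4, note that $H$ is continuous and piecewise affine. On a piece where $J$ indexes the nonzero terms of (13), its gradient is

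$$
\hat a_J=\frac{\sum_{k\in J}v_k}{\Gamma^2+|J|}. \tag{14}
$$

Parts 1 and 2 bound its norm by $2+\frac12+2\Gamma\sqrt{\log N/m}\le3$. Hence $\operatorname{Lip}(P_0)\le3$.

By (F1), except with probability $\sum_j1/N_j=o(1)$, all copies satisfy $\|e_{jk}\|\le1+2\sqrt{\log N_j/m}\le2^j$. Then $\operatorname{Lip}(P_j)\le2^{j+1}\Gamma_j$. The term $j=1$ in part 4 is bounded by (12). The later terms sum to at most $\sum_{j\ge2}2^{j+1}/\Gamma_j=o(1)$. ∎

### B.2 The bilevel instance

Fix an even, piecewise polynomial $C^3$ function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put

$$
\Omega_r(s)=|s|^p\chi(s/r),\qquad \phi_j=\Omega_{r_{j-1}}-\Omega_{r_j}\quad(j\ge0).
$$

With $\mathcal W=[-4,4]$, $\Lambda=\frac12\mathbb B$, $\lambda^0=0$, and $x=\Pi_{\mathbb B}(\lambda)$, define

$$
\mathcal L_{\rm tr}(w,\lambda)=\sum_{j\ge0}\phi_j\big(w-P_j(x)\big),\qquad\mathcal L_{\rm val}(w,\lambda)=w. \tag{15}
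$$

**Lemma 6** (Validity). *For sufficiently small $c_0$, on the event of Lemma 5, instance (15) satisfies Assumption 1 with $L=L(\theta,\nu)$. Its training loss is strictly convex and $C^1$ in $w$, with $G=0$ and $S(\lambda)=\{\langle a,x\rangle\}$. The answer at $\lambda$ of the oracle in Theorem 3(1) is determined by $\langle a,x\rangle$ and the germs of the $P_j$ at $x$.*

*Proof.* The function $\phi_j$ is supported on $r_j\le|s|\le2r_{j-1}$. It satisfies $|\phi_j^{(i)}(s)|\le C|s|^{p-i}$ for $i\le3$. Also $\sum_j\phi_j(s)=|s|^p$ for $|s|\le7$.

Write $y=w-\langle a,x\rangle$, so $|y|\le6$. The argument of the $j$th term in (15) differs from $y$ by at most $c_0r_j$. At $y=0$, every term therefore vanishes. Near any point with $y\ne0$, only finitely many terms are nonzero.

For $y\neq 0$, the shift can affect the $j$th term only if $r_j\le\frac43|y|$. All intermediate arguments then have size between $\frac23|y|$ and $\frac43|y|$. The mean value theorem and the geometric decay of $r_j$ give, for $i=0,1,2$,

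$$
\Big|\partial_w^i\mathcal L_{\rm tr}-\frac{d^i}{dy^i}|y|^p\Big|
\le C_p\,c_0\,|y|^{p-i-1}\sum_{j:\,r_j\le4|y|/3}r_j\le3C_p\,c_0\,|y|^{p-i},
$$

where $C_p$ does not depend on $c_0$. Choose $c_0$ so that each of these derivatives lies between $1/2$ and $3/2$ times the corresponding derivative of $|y|^p$. This proves strict convexity, $C^1$ regularity, and the formulas for $G$ and $S$. It also gives $|y|\le(2\mathcal L_{\rm tr})^\theta$, which is part (b) of Assumption 1. Part (d) follows from $\Phi(\lambda)=\langle a,x\rangle$.

The function $\Omega_1'$ is compactly supported and Hölder of order $\min\{1,p-1\}\ge\nu$. Scaling gives

$$
|\phi_j'(s)|\le Cr_{j-1}^\gamma,\qquad|\phi_j'(s)-\phi_j'(s')|\le Cr_{j-1}^\gamma|s-s'|^\nu .
$$

Thus $s\mapsto\phi_j(w-s)-\phi_j(w'-s)$ is $Cr_{j-1}^\gamma|w-w'|^\nu$-Lipschitz. Composing with $P_j\circ\Pi_{\mathbb B}$ and using Lemma 5(4) proves (c). The bound on $|\phi_j'|$ proves (a) in the same way.

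Finally, the values $P_j(x)$ determine $\mathcal L_{\rm tr}(\cdot,\lambda)$. Where $y\ne0$, local finiteness shows that the germs of the $P_j$ determine the germ of $\mathcal L_{\rm tr}$. For $\tau>0$, the tilted minimizer is unique, hence continuous in $\lambda$. It has $y\ne0$, because $y=0$ corresponds to an interior point of $\mathcal W$ where the tilted objective has derivative $\tau$. So the germ of $\mathcal L_{\rm tr}$ at the tilted minimizer determines the germ of $V_\tau$. ∎

### B.3 A disclosure game

A player adaptively chooses $x_1,\dots,x_K\in\mathbb B$. In round $t$, it receives:

- the number $\langle a,x_t\rangle$;
- at every level $j\ge1$, the index and vector of the copy in the median position at $x_t$, with ties ordered by index;
- the index and vector of every previously undisclosed level-1 copy that is *loud* at $x_t$, meaning $\Gamma|\langle e_k,x_t\rangle|\ge\rho/2$.

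Probabilities in this subsection refer to the unconditioned Gaussian construction.

**Lemma 7** (Medians can be reconstructed). *Almost surely, the disclosures through round $t$ determine the germ of $P_j$ at $x_t$ for every $j\ge1$.*

*Proof.* Fix $j$ and $t$. There are finitely many possible lists of level-$j$ indices disclosed before round $t$. Fix one, and run the player with those indices prescribed and their true vectors supplied. The resulting $x_t$ is independent of every unlisted $e_{jk}$. If $x_t\ne0$, an unlisted copy therefore ties with another copy with probability zero. If $x_t=0$, the distinct offsets exclude ties. A countable union shows that, almost surely, ties involve only previously disclosed copies.

The player thus knows all copies tied with the median copy. Near $x_t$, the function $P_j$ is the $i$th smallest of their affine functions, where $i$ is the rank of the disclosed median index within the tied set. ∎

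**Lemma 8** (Limited information). *Let $J$ be the set of level-1 indices disclosed during the game. For every player, with probability $1-o(1)$,*

$$
|J|\le2K,\qquad\max_{t\le K}|\langle a-\hat a_J,x_t\rangle|\le\rho/4, \tag{16}
$$

*where $\hat a_J$ is defined in (14). The $o(1)$ term does not depend on the player.*

*Proof.* **Step 1: removing the levels $j\ge2$.** Condition on $a$ and the level-1 copies. Generate the other copies gradually, as follows. In round $t$, first expose their projections onto $\mathcal T_t=\operatorname{span}(x_1,\dots,x_t)$. These projections determine the median indices. Then expose the remaining component of each newly disclosed copy.

Orthogonal Gaussian components are independent, and each choice of what to expose depends only on data already exposed. Consequently, a new coordinate of an undisclosed copy in $\mathcal T_t$ is the corresponding coordinate of $a$ plus fresh Gaussian noise. Its remaining component is Gaussian on $\mathcal T_t^\perp$, with mean $\Pi_{\mathcal T_t^\perp}a$ and covariance $(\Gamma_j^2/m)I$.

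Replace this last mean by zero at each disclosure. One replacement costs at most $\|a\|\sqrt m/\Gamma_j$ in total variation. After averaging over $a$, the total cost is at most

$$
K\sqrt m\sum_{j\ge2}\Gamma_j^{-1}=o(1).
$$

In the modified game, the player can generate all answers from levels $j\ge2$ using private randomness and the numbers $\langle a,x_t\rangle$. After fixing that randomness, it suffices to treat a deterministic player who sees only these numbers and the level-1 disclosures.

**Step 2: few copies are loud.** A *script* lists one median index per round and at most $K$ pairs consisting of a round and a newly loud index. There are at most $N^K(KN+1)^K\le N^{3K}$ scripts. The *scripted run* supplies the true measurements of $a$ and the true vectors at the prescribed indices.

Fix a script with $K$ loud indices. They are distinct, and none appears in a round before its own. Each corresponding $e_k$ is independent of $a$, of the other copies, and of the query in its round. By successive conditioning, the probability that all $K$ copies are loud in the scripted run is at most

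$$
\big(2e^{-m\rho^2/(8\Gamma^2)}\big)^K\le N^{-4K}.
$$

If the actual run has at least $K$ loud disclosures, record the first $K$ of them and all median indices in a script. The actual and scripted queries agree through the round of the $K$th loud disclosure. This event therefore has probability at most $N^{3K}N^{-4K}=N^{-K}$. Outside it, the whole run follows a script and $|J|\le2K$.

**Step 3: the measurements reveal little more.** Fix a script with index set $J$. Given $(v_k)_{k\in J}$, Gaussian conditioning gives

$$
a-\hat a_J\sim N\Big(0,\frac{\Gamma^2}{\Gamma^2+|J|}\cdot\frac Im\Big).
$$

Under this conditioning, each scripted query depends only on the earlier numbers $\langle a-\hat a_J,x_i\rangle$. Orthonormalize the queries in order, inserting an arbitrary new direction when a query lies in the previous span. The resulting $K$ coordinates of $a-\hat a_J$ are independent centered Gaussians with variance at most $1/m$. Their Euclidean norm bounds the maximum in (16). Since

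$$
\rho\sqrt m/4\ge\sqrt K+3\sqrt{K\log N},
$$

(F1) bounds the failure probability by $N^{-9K/2}$. A union bound over scripts completes the proof. ∎

**Lemma 9** (The coarse approximant can be reconstructed). *On event (16), for each $t$, the function $P_0$ agrees near $x_t$ with the zero of (13) computed using only the copies disclosed through round $t$.*

*Proof.* Put $\hat s=\langle\hat a_J,x_t\rangle$ and $s_k=\langle v_k,x_t\rangle-\hat s$. A copy that is undisclosed after round $t$ is not loud at $x_t$, so it has $|s_k|<3\rho/4$. In particular, $\operatorname{soft}(s_k)=0$ for $k\notin J$. By (14), $\Gamma^2\hat s=\sum_{k\in J}s_k$. Therefore

$$
|\psi_{x_t}(\hat s)|=\Big|\sum_{k\in J}\big(s_k-\operatorname{soft}(s_k)\big)\Big|\le2K\rho .
$$

The slope bound for $\psi_{x_t}$ gives $|H(x_t)-\hat s|\le2K\rho/\Gamma^2\le\rho/4$.

It follows that $|H(x_t)-\langle a,x_t\rangle|\le\rho/2$, so $P_0=H$ near $x_t$. Every undisclosed copy also satisfies $|\langle v_k,x_t\rangle-H(x_t)|<\rho$. By continuity, its term in $\psi_x(H(x))$ vanishes for $x$ near $x_t$. Thus $H(x)$ solves the restricted equation there, and that equation has a unique solution. ∎

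### B.4 Proof of the lower-bound theorem

*Proof of Theorem 3.* The algorithm makes at most $K-1$ calls. Pad them if necessary, project them onto $\mathbb B$, and regard the output as $x_K$. Run the algorithm as a player in the disclosure game, answering its calls by the reconstruction rules of Lemmas 6, 7 and 9. If those rules give no valid answer, let the player continue arbitrarily.

With probability $1-o(1)$, the events of Lemmas 5, 7 and 8 all hold. The instance is then valid and every reconstructed answer is correct, so this run coincides with the true run. Since $|J|\le2K$ and $K\log N=o(m)$, Lemma 5 gives

$$
\|\hat a_J\|\le\frac{4K+2\Gamma\sqrt{2K}}{\Gamma^2}<0.03 .
$$

By (16), $|\langle a,\hat\lambda\rangle|\le0.05$ for large $m$.

For $\delta\le1/4$, we have $\partial_\delta\Phi(\hat\lambda)=\{a\}$. The direction $u=-a/(2\|a\|)-\hat\lambda$ is allowed in Definition 1. Hence

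$$
\mathcal G_\delta(\hat\lambda)\ge\tfrac12\|a\|+\langle a,\hat\lambda\rangle\ge0.4 .
$$

By averaging, there is a fixed valid instance on which this holds with probability at least $3/4$ over the algorithm's randomness. On that instance $\mathbb E\,\mathcal G_\delta(\hat\lambda)\ge0.3$. This proves the main assertion and part 1.

For part 2, replace $P_j$ by $\langle a,\cdot\rangle$ for all $j>j_0$. The tail of (15) becomes the single function $\Omega_{r_{j_0}}(y)$. The instance is then built from finitely many semialgebraic functions and real powers, so it is definable in the real exponential field. The proof that it satisfies Assumption 1 and is strictly convex and $C^1$ in $w$ is unchanged, with constants independent of $j_0$.

The two training losses agree where $|y|>3r_{j_0}$. For either loss, $|\partial_w\mathcal L_{\rm tr}|\le2p|y|^{p-1}$. Hence every minimizer with tilt $\tau\ge\tau_0$ satisfies

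$$
|y|\ge\min\big\{2,(\tau_0/(2p))^{1/(p-1)}\big\}.
$$

For large $j_0$, the two instances therefore have the same $G$, the same $\Phi$, and the same $V_\tau$ for all $\tau\ge\tau_0$. The same ghost answers are valid for both, and the lower bound transfers. ∎
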